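# Sharp Limits to the Optimality of Model Averaging for Quantile Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lu and Su (2015) show that jackknife model averaging (JMA) of quantile regressions is asymptotically optimal for the final prediction error. They leave untreated the criterion that they regard as ideal, the average quantile loss between the true and the fitted quantiles. We find the best worst-case ratio to the oracle that any choice of weights can achieve for this loss. Suppose that the conditional error density varies by at most a factor $\kappa$ on a window containing the candidate fits, that leverage and growth conditions hold, and that the oracle loss dominates an explicit remainder. For $M$ models and $\tau_*=\min(\tau,1-\tau)$, the best ratio is
$$1+\kappa\{1-\min(\tau_*,1/M)\}/\tau_*.$$
It is $1+2\kappa(1-1/M)$ if all models have an intercept and a second-order bias term is negligible. New weights attain these constants without knowledge of $\kappa$, whereas the ratio of JMA can be arbitrarily large. Along drifting sequences, the lower bounds for $\kappa=1$ persist with Gaussian errors and vanishing heteroskedasticity. For squared error, under analogous conditions, the best ratio is $(1+\kappa)^2/(4\kappa)$.

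**JEL Classification:** C21, C51, C52

**Key Words:** Asymptotic optimality; Average quantile loss; Lower bound; Model averaging; Quantile regression

## 1 Introduction

A model averaging method is called asymptotically optimal when its loss, divided by the loss of the best infeasible weights, tends to one. Hansen (2007) and Hansen and Racine (2012) prove this for least squares. Their loss is the squared distance between the fitted and the true regression functions, so their theorems concern estimation as well as prediction.

Lu and Su (2015, LS hereafter) carry the jackknife method over to quantile regression (QR). As the ideal target they propose the *average quantile loss*, which applies the check function to the difference between the true and the fitted quantiles. Finding it hard to analyze, they prove optimality for the final prediction error (FPE) instead. They also ask whether Hansen's approach extends to QR under squared error. See equation (2.8), Section 3.2 and footnote 2 of the 2014 working paper, whose numbering we use.

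Later work has concentrated on prediction. Wang et al. (2023) allow high-dimensional regressors, and Lee and Shin (2023) average over complete subsets. Xu et al. (2023), Gu et al. (2025) and Zhao et al. (2026) strengthen FPE optimality by subtracting the irreducible error. The resulting excess FPE is a density-weighted squared distance (Angrist et al., 2006), and so differs from both of the losses above. Earlier, Shan and Yang (2009) gave oracle inequalities relative to the best single candidate. To our knowledge, none of this work identifies the best possible ratio for the average quantile loss.

In this paper we show that the optimality theorem of LS cannot be extended to that loss, for JMA or for any other weights, and we determine the constant that must replace one. Let $\kappa$ bound the variation of the conditional density near the quantile. Under the conditions of Section 3 we obtain four results.

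1. New weights attain the ratio $1+\kappa\{1-\min(\tau_*,1/M)\}/\tau_*$. A variant attains $1+2\kappa(1-1/M)$ when the models contain an intercept and a second-order bias term is negligible.
2. Neither constant can be lowered. Every rule fails to beat them under some fixed data generating process (DGP), with nested models, that also satisfies Assumptions A.1–A.3 of LS.
3. If the DGP may vary with $n$, the lower bounds for $\kappa=1$ hold in the location-scale model of LS with standard normal errors. The heteroskedasticity and all approximation errors can tend to zero uniformly.
4. For squared error the best ratio is the Kantorovich constant $(1+\kappa)^2/(4\kappa)$. JMA attains it when the oracle loss is large enough.

The closest antecedents come from density estimation in total variation. Yatracos (1985) obtains the factor 3 relative to the best of $M$ candidates. Mahalanabis and Štefankovič (2008) obtain 2 by mixing two candidates, and Bousquet et al. (2019) show that 3 is optimal for selection. Aamand et al. (2026) prove that $3-2/M$ is the best factor for a mixture that competes with the best *single* candidate. From this literature we borrow the test sets, the use of rare spikes, and the birthday argument. Our use of Helly's theorem follows the theory of expansion constants (Grünbaum, 1960).

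Our problem differs in several ways. The benchmark is the best *weighted average*. The loss is asymmetric, which produces a change of regime at $M=1/\tau_*$. The data reveal the quantile only through an unknown density. Finally, the candidates are not arbitrary functions, but QR fits computed from the same data.

Section 2 introduces the weights and Section 3 states the results. Section 4 gives an example in which JMA fails, and Section 5 concludes. The proofs are in Appendices A–D.

NOTATION. Fix $\tau\in(0,1)$ and put $\tau_*=\min(\tau,1-\tau)$, $\psi(e)=\tau-\mathbf 1\{e\le0\}$ and $\rho(e)=e\psi(e)$. We write $P_n$ for the sample mean, and $P$ for the expectation over a new observation with estimated functions held fixed. The $L_2(P)$, supremum and Euclidean norms are $\|\cdot\|$, $\|\cdot\|_\infty$ and $|\cdot|$. "With probability approaching one" is abbreviated to w.p.a.1.

## 2 Quantile regression model averaging

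### 2.1 Models and loss functions

The observations $(y_i,\mathbf x_i)$, $i\le n$, are IID, and $\mathbf x=(x_1,x_2,\ldots)$ has countably many coordinates. They satisfy
$$y=\mu(\mathbf x)+\varepsilon,\qquad \mu(\mathbf x)=\sum_j\theta_jx_j,\qquad \Pr(\varepsilon\le0\mid\mathbf x)=\tau. \tag{2.1}$$
The leading case in LS is the location-scale model
$$y=\sum_j\beta_jx_j+\sigma(\mathbf x)\epsilon,\qquad \sigma(\mathbf x)=\sum_j\alpha_jx_j, \tag{2.2}$$
with $\epsilon$ independent of $\mathbf x$.

There are $M\ge2$ candidate models. Let $\mathcal G_m$ be the span of the regressors of model $m$, let $\mathcal G=\sum_m\mathcal G_m$, and let $k=\dim\mathcal G$. For nested models, $k$ is the size of the largest one. The QR fit $\hat\mu_m$ minimizes $P_n\rho(y-g)$ over $\mathcal G_m$, and the pseudo-true function $\mu_m^*$ minimizes $P[\rho(y-g)-\rho(y)]$.

For $\mathbf w$ in the unit simplex $\mathcal W\subset\mathbb R^M$, let $\hat\mu_{\mathbf w}=\sum_mw_m\hat\mu_m$. We use the same subscript for other weighted averages. The average quantile loss of LS and the squared error loss are
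$$L_n(\mathbf w)=P_n\rho(\mu-\hat\mu_{\mathbf w}),\qquad S_n(\mathbf w)=P_n(\mu-\hat\mu_{\mathbf w})^2 .$$
Define $L$ and $S$ by replacing $P_n$ with $P$, and put $\xi_L=\min_{\mathcal W}L$ and $\xi_S=\min_{\mathcal W}S$.

The JMA weight $\hat{\mathbf w}^{J}$ minimizes $n^{-1}\sum_i\rho\big(y_i-\sum_mw_m\hat\mu_{m,-i}(\mathbf x_i)\big)$, where $\hat\mu_{m,-i}$ is fitted without observation $i$. A *rule* is any sequence of measurable maps from the data to $\mathcal W$. It may use all coordinates of the $\mathbf x_i$.

### 2.2 Minimum-ratio weighting

Set aside the last $d=\lfloor (n/2)\sqrt{M/(M+k)}\rfloor$ observations and write $P_d$ for their mean. Let $\tilde\mu_m$ be the QR fit on the other observations. Let $\mathcal H$ consist of the sets $\{\mathbf x:\tilde\mu_{\mathbf v}>\tilde\mu_{\mathbf w}\}$, for $\mathbf v,\mathbf w\in\mathcal W$, and their complements. Define
$$\hat A(\mathbf w)=\sup_{H\in\mathcal H}P_d[-\psi(y-\tilde\mu_{\mathbf w})\mathbf 1_H],\qquad 
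\hat B(\mathbf w)=\sup_{H\in\mathcal H}P_d[\psi(y-\tilde\mu_{\mathbf w})\mathbf 1_H].$$
These nonnegative statistics measure the evidence that $\tilde\mu_{\mathbf w}$ is too high or too low on some region. With $t_n=\sqrt{M\log n/d}$, put
$$\hat D_0=(1-\tau)\hat A+\tau\hat B+t_n,\qquad \hat D_1=\max(\hat A,\hat B)+t_n .$$
For $l=0,1$, the *minimum-ratio weight* is
$$\hat{\mathbf w}^{(l)}\in\arg\min_{\mathbf w\in\mathcal W}\ \sup_{\mathbf v\in\mathcal W}\frac{P_d\,\rho(\tilde\mu_{\mathbf v}-\tilde\mu_{\mathbf w})}{\hat D_l(\mathbf v)}. \tag{2.3}$$
The criterion is convex and continuous in $\mathbf w$. It keeps the chosen average close to every average against which there is little evidence. Version $l=1$ is meant for models with an intercept.

We also use the hold-out weight $\hat{\mathbf w}^{H}$, which minimizes $P_d\rho(y-\tilde\mu_{\mathbf w})$. All weights are applied to the full-sample fits $\hat\mu_m$.

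## 3 Limits to Asymptotic Optimality

### 3.1 Attainable constants for the average quantile loss

The DGP, the models, $k$ and $M$ may depend on $n$. The constants in the following assumptions do not.

**Assumption B.1.** The error $\varepsilon$ has a conditional density $f(\cdot|\mathbf x)$. For some $a,R>0$ and $\kappa\ge1$:

(i) $a\le f(t|\mathbf x)\le\kappa a$ for $|t|\le2R$, almost surely;

(ii) $\max_m\|\mu_m^*-\mu\|_\infty\le R$.

**Assumption B.2.** (i) For some $c_G$, every $g\in\mathcal G$ satisfies $\|g\|_\infty\le c_G\sqrt k\,\|g\|<\infty$.

(ii) $k^2(\log n)^2/n\to0$ and $M\log n/n\to0$.

**Assumption B.3.** Every model contains an intercept. For some $\ell\ge0$, the density $f(\cdot|\mathbf x)$ is $\ell$-Lipschitz on $[-2R,2R]$, and $\ell\max_m\|\mu^*_m-\mu\|^2=o_P(\xi_L)$.

B.1 permits misspecification of all models and imposes no smoothness in $\mathbf x$. In (2.2), with a continuous error density and small $R$, one can take $\kappa$ close to $\sup\sigma/\inf\sigma$. B.2(i) is the usual leverage bound for series estimators. LS assume neither B.1 nor B.2(i). B.3 is used only for the intercept result. It makes the curvature of the conditional distribution function negligible.

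Define the remainder $r_n$ by
$$r_n^2=\frac{\sqrt{M(M+k)}\,\log n}{n}+\frac{k^3(\log n)^2}{n^2},$$
and define the constants
$$\Lambda_0(\kappa)=1+\kappa\,\frac{1-\min(\tau_*,1/M)}{\tau_*},\qquad \Lambda_1(\kappa)=1+2\kappa\Big(1-\frac1M\Big).$$

**Theorem 3.1.** *Let $l\in\{0,1\}$. Suppose that B.1–B.2 hold, that B.3 holds if $l=1$, and that $r_n=o_P(\xi_L)$. Then*
$$\frac{L_n(\hat{\mathbf w}^{(l)})}{\min_{\mathcal W}L_n}\le\Lambda_l(\kappa)+o_P(1).$$

The weights do not use $a$, $\kappa$ or $R$. If $M=o(k/(\log n)^2)$, then $r_n=o(\sqrt{k/n})$. The theorem then covers oracle losses as small as the estimation error $\sqrt{k/n}$, so the approximation bias need not dominate.

### 3.2 Lower bounds

**Theorem 3.2.** *Fix $M\ge2$, $\kappa\ge1$, $l\in\{0,1\}$ and $c<\Lambda_l(\kappa)$. There are a distribution of $\mathbf x$ and, for each $n$, a list of $M$ nested models with the following property. For every rule $\hat{\mathbf w}$ there is a conditional distribution of $y$, not depending on $n$, such that:*

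*(i) the conditions of Theorem 3.1 and Assumptions A.1–A.3 of LS hold;*

*(ii) $\displaystyle\limsup_{n\to\infty}\Pr\big\{L_n(\hat{\mathbf w})>c\min_{\mathcal W}L_n\big\}\ge1/M$.*

Hence no rule satisfies Theorem 3.1 with a smaller constant, even pointwise in the DGP. For $\tau=0.05$ and $M=20$, values used in the simulations of LS, the two constants are $1+19\kappa$ and $1+1.9\kappa$. Including an intercept in every model thus removes the deterioration in the tails. When $M\le1/\tau_*$, the bound $\Lambda_0$ holds for every estimator of $\mu$, whether or not it is an average; see the remark in Appendix B.

One might hope that a known error distribution and nearly correct models would restore the constant one. The next theorem shows that they do not restore it uniformly.

**Theorem 3.3.** *Fix $M\ge2$, $l\in\{0,1\}$ and $c<\Lambda_l(1)$. Let $\delta_n\downarrow0$ with $n\delta_n^2/\log n\to\infty$. There are a distribution of $\mathbf x$, $M$ fixed nested models (with intercepts if $l=1$), and families $\mathcal P_n$ of DGPs of the form (2.2) with $\epsilon\sim N(0,1)$, such that uniformly over $\mathcal P_n$,*
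$$\|\sigma-1\|_\infty=O(\delta_n^2),\qquad\max_m\|\mu_m^*-\mu\|_\infty=O(\delta_n),$$
*and every rule satisfies*
$$\liminf_{n\to\infty}\ \sup_{\mathcal P_n}\ \Pr\big\{L_n(\hat{\mathbf w})>c\min_{\mathcal W}L_n\big\}\ge1/M. \tag{3.1}$$

These DGPs satisfy the conditions of Theorem 3.1 for every $\kappa>1$, so the constants are again exact. The proof uses a stopped Brownian motion to write one normal distribution as a mixture of normal distributions in several ways. A scale perturbation of order $\delta_n^2$ then conceals a location perturbation of order $\delta_n$.

### 3.3 Squared error loss

Let $\Lambda_S(\kappa)=(1+\kappa)^2/(4\kappa)$.

**Theorem 3.4.** *(i) Suppose that B.1–B.2 hold. Then*
$$S_n(\hat{\mathbf w})/\min_{\mathcal W}S_n\le\Lambda_S(\kappa)+o_P(1)$$
*for $\hat{\mathbf w}=\hat{\mathbf w}^H$ if $r_n^2=o_P(\xi_S)$, and for $\hat{\mathbf w}=\hat{\mathbf w}^J$ if $k^2\log n/n=o_P(\xi_S)$.*

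*(ii) Fix $M\ge2$, $\kappa>1$ and $c<\Lambda_S(\kappa)$. The conclusion of Theorem 3.2 holds with $S_n$ in place of $L_n$, with intercepts in all models, and with both rate conditions in (i) satisfied.*

*(iii) For the same $M$, $\kappa$ and $c$, (3.1) holds with $S_n$ in place of $L_n$, for some fixed nested models and some families of DGPs of the form (2.2). These DGPs satisfy the conditions in (i) and have $\sup\sigma/\inf\sigma\le\kappa$. The distribution of $\epsilon$ varies within the families.*

This answers the question in footnote 2 of LS negatively for heteroskedastic errors. No criterion, of Mallows type or otherwise, has Hansen's optimality property under their assumptions.

## 4 An Example

JMA has no finite constant for the average quantile loss, even with IID errors.

Let $\varepsilon$ be uniform on $[-\tau,1-\tau]$. Let $s$ be a symmetric random sign and let $I$ be Bernoulli($\alpha$), with all three independent. For small $\delta>0$, put
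$$\mu=\delta sI,\qquad X=s\{I+\sqrt\alpha(1-I)\}.$$
Take the two models with regressors $\{1\}$ and $\{1,X\}$. Then B.1–B.3 hold with $\kappa=1$ and $\ell=0$, and the oracle losses have positive limits.

The error distribution function is linear near zero, so the pseudo-true functions are least squares projections:
$$\mu_1^*=0,\qquad \mu_2^*=\delta X/(2-\alpha).$$
The limit of $S_n$ has the unique minimizer $(0,1)'$. By Theorem 3.4(i), $\hat{\mathbf w}^J$ converges to this point.

The first model has limiting average quantile loss $\delta\alpha/2$. For the second, the event $I=0$ alone contributes $\delta\sqrt\alpha(1-\alpha)/\{2(2-\alpha)\}$. Therefore
$$\frac{L_n(\hat{\mathbf w}^J)}{\min_{\mathcal W}L_n}\ge\frac{1-\alpha}{(2-\alpha)\sqrt\alpha}-o_P(1).$$
This bound diverges as $\alpha\to0$. The ratio of $\hat{\mathbf w}^{(1)}$ is at most $2+o_P(1)$ for every fixed $\alpha$.

## 5 Concluding Remarks

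Under density bounds and rate conditions, we have found the exact worst-case ratios for the two estimation losses that LS leave open. The least favorable DGPs depend on many omitted regressors, and smaller constants may be possible under smoothness or sparsity restrictions. We have not addressed the efficient computation of (2.3) for large $M$. Our squared error bound for JMA, unlike the one for hold-out weights, does not cover oracle losses of order $k/n$.

## APPENDIX

Throughout, $C$ is a generic constant and $F(\cdot|\mathbf x)$ is the conditional distribution function of $\varepsilon$. The function $\rho$ is subadditive, positively homogeneous and 1-Lipschitz, and $\rho(e)\ge\tau_*|e|$. We use four standard facts about an IID sample of size $N$.

**(F1)** For a class of sets of VC dimension at most $V$, with probability at least $1-1/N$, every set $E$ in the class satisfies
$$|P_NE-PE|\le C\big\{\sqrt{PE\cdot V\log N/N}+V\log N/N\big\}$$
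(Boucheron et al., 2005, Section 5.1). Sets defined by a bounded number of linear inequalities in $\mathbb R^q$ have $V=O(q)$.

**(F2)** For such a class, $\mathrm E\sup_E|P_NE-PE|\le C\sqrt{V/N}$ (Devroye and Lugosi, 2001, Chapters 3–4).

**(F3)** A sum of $N$ independent centered vectors of norm at most $b$ has norm above $t$ with probability at most $2\exp\{-t^2/(2Nb^2)\}$ (Pinelis, 1994).

**(F4)** Let $\mathcal F$ be a fixed $q$-dimensional space of square integrable functions of $\mathbf x$. Let $\varphi(t,\varepsilon)$ be 1-Lipschitz in $t$ and zero at $t=0$. Symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) give
$$\mathrm E\sup_{e\in\mathcal F,\ \|e\|\le s}|(P_N-P)\varphi(e,\varepsilon)|\le4s\sqrt{q/N}.$$

## A Proof of Theorem 3.1

Put $b_n=k\log n/n$, so that $kb_n\to0$.

**Lemma A.1.** *Under B.1–B.2, the following hold w.p.a.1 for all $m$.*

*(i) $\|\hat\mu_m-\mu_m^*\|+\|\tilde\mu_m-\mu_m^*\|\le C\sqrt{b_n}$. In particular, both fits are within $3R/2$ of $\mu$ in supremum norm.*

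*(ii) $\|\hat\mu_m-\tilde\mu_m\|\le Cr_n$.*

*(iii) $\max_i\|\hat\mu_m-\hat\mu_{m,-i}\|_\infty\le Ckb_n$.*

*(iv) If model $m$ has an intercept, then $|P\psi(y-\tilde\mu_m)|\le Cr_n$.*

*Proof.* For $g,g'\in\mathcal G$, let
$$\Delta(g,g')=|g-g'|\,\mathbf 1\{y\text{ lies strictly between }g\text{ and }g'\}.$$
If both functions are uniformly within $2R$ of $\mu$, then $P\Delta(g,g')\ge a\|g-g'\|^2$. Apply (F1) to the sets $\{\Delta>s\}$ and integrate over $0<s<\|g-g'\|_\infty$. W.p.a.1, all such pairs satisfy
$$P_n\Delta(g,g')\ge\tfrac a2\|g-g'\|^2-C\sqrt k\,b_n\|g-g'\|. \tag{A.1}$$

Let $\mathbf e$ be an orthonormal basis of $\mathcal G_m$, so that $|\mathbf e|\le c_G\sqrt k$. For $g\in\mathcal G_m$, let $Z(g)$ be the minimum of $|n^{-1}\sum_is_i\mathbf e(\mathbf x_i)|$ over subgradients $s_i\in\partial\rho(y_i-g(\mathbf x_i))$. Then $Z(\hat\mu_m)=0$. Monotonicity of subgradients gives
$$P_n\Delta(g,g')\le\{Z(g)+Z(g')\}\|g-g'\|.$$

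Suppose that $\|g-\mu\|_\infty\le3R/2$ and $Z(g)+Z(g')\le C\sqrt{b_n}$. We claim that, on the event (A.1) and for large $n$,
$$\|g-g'\|\le C\{Z(g)+Z(g')+\sqrt k\,b_n\}. \tag{A.2}$$
Let $g''=g+t(g'-g)$, where $t\le1$ is the largest value with $\|g''-g\|_\infty\le R/2$. Since $\Delta(g,g'')\le t\Delta(g,g')$, we have $P_n\Delta(g,g'')\le\{Z(g)+Z(g')\}\|g-g''\|$. By (A.1), $\|g-g''\|$ is at most the right side of (A.2). Hence $\|g-g''\|_\infty=O(\sqrt{kb_n})=o(1)$. This forces $t=1$ and proves the claim.

(i) We have $P[\psi(y-\mu_m^*)\mathbf e]=0$. By (F3) and a union bound, $\max_mZ(\mu_m^*)\le C\sqrt{b_n}$ w.p.a.1. Apply (A.2) with $g=\mu_m^*$ and $g'=\hat\mu_m$. The same argument applies to the training sample, whose size is at least $n/2$.

(ii) By B.1, (i) and Bessel's inequality, $|P[\psi(y-\tilde\mu_m)\mathbf e]|\le C\sqrt{b_n}$. Conditionally on the training sample, (F3) then gives, w.p.a.1 for all $m$,
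$$Z(\tilde\mu_m)\le\frac dn\big|P_d[\psi(y-\tilde\mu_m)\mathbf e]\big|\le \frac{C\sqrt{dk\log n}}n\le C\min(r_n,\sqrt{b_n}).$$
Apply (A.2) with $g=\hat\mu_m$, and note that $\sqrt k\,b_n\le r_n$.

(iii) We have $Z(\hat\mu_{m,-i})\le c_G\sqrt k/n$. Apply (A.2) and B.2(i).

(iv) Let $P'$ denote the training mean. Almost surely at most $k$ training residuals vanish. The first order condition for the intercept therefore gives $|P'\psi(y-\tilde\mu_m)|\le2k/n$. By (F3), $|(P'-P)\psi(y-\mu_m^*)|\le C\sqrt{\log n/n}$.

The function $\psi(y-\tilde\mu_m)-\psi(y-\mu^*_m)$ is a difference of indicators of two sets of probability at most $C\sqrt{b_n}$. By (F1), its deviation under $P'-P$ is at most $Cb_n^{3/4}$. All three bounds are $O(r_n)$ under B.2. ∎

**Lemma A.2.** *Suppose that B.1–B.2 hold. If $r_n=o_P(\xi_L)$, then $\sup_{\mathcal W}|L_n/L-1|=o_P(1)$. If $1/n=o_P(\xi_S)$, then $\sup_{\mathcal W}|S_n/S-1|=o_P(1)$.*

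*Proof.* Apply (F4) to the span of $\mathcal G$ and $\mu$. By homogeneity of $\rho$, we have $|L_n-L|\le O_P(\sqrt{k/n})\sqrt S$ uniformly. By Lemma A.1(i), $S\le2RL/\tau_*$ w.p.a.1. Since $k/n=o(r_n)$, the first claim follows.

For the second, write $\hat\mu_{\mathbf w}-\mu=g+h$, where $g\in\mathcal G$ and $h\perp\mathcal G$. The function $h$ is nonrandom and does not depend on $\mathbf w$, and $S=\|g\|^2+\|h\|^2$. Let $\mathbf e$ now be an orthonormal basis of $\mathcal G$. Chebyshev's inequality for $P_n\mathbf e\mathbf e'$, $P_n\mathbf eh$ and $P_nh^2$ gives, uniformly in $\mathbf w$,
$$|S_n-S|\le O_P(n^{-1/2})\big\{k\|g\|^2+\sqrt k\,\|g\|\|h\|+\|h\|_\infty\|h\|\big\}.$$
Evaluating the decomposition at a minimizer of $S$ shows that $\|h\|\le\sqrt{\xi_S}$ and $\|h\|_\infty\le2R+c_G\sqrt{k\xi_S}$. The right side is therefore $o_P(1)S$. ∎

The next lemma produces the constants.

**Lemma A.3.** *Let $D:\mathcal W\to(0,\infty)$ and $\lambda\ge1$. Let $\Delta(\mathbf v,\mathbf w)$ be convex and continuous in $\mathbf w$, with $\Delta(\mathbf v,\mathbf v)=0$ and*
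$$\Delta(\mathbf v,\mathbf w)\le\lambda D(\mathbf v)+D(\mathbf w)\quad\text{for all }\mathbf v,\mathbf w\in\mathcal W.$$
*Put $\theta=\min\{1/M,1/(1+\lambda)\}$. Then some $\mathbf w\in\mathcal W$ satisfies $\Delta(\mathbf v,\mathbf w)\le(1+\lambda)(1-\theta)D(\mathbf v)$ for all $\mathbf v\in\mathcal W$.*

*Proof.* Each $\mathbf v$ defines a compact convex set of admissible $\mathbf w$ in an affine space of dimension $M-1$. By Helly's theorem it suffices to treat $M$ points $\mathbf v_1,\ldots,\mathbf v_M$. Write $D_i=D(\mathbf v_i)$. For $s\ge0$, put
$$u_i=\frac s{D_i}-1,\qquad p_i=\Big(\theta+\frac{u_i}{1+\lambda}\Big)_+ .$$
The sum $\sum_ip_i$ is continuous in $s$, vanishes at $s=0$, and tends to infinity. Choose $s>0$ with $\sum_ip_i=1$, and let $I=\{i:p_i>0\}$. Then
$$\sum_{I}u_i=(1+\lambda)(1-|I|\theta)\ge0.$$
For $i\in I$,
$$u_i\Big(\frac{p_i}{1+u_i}-\theta\Big)=\frac{u_i^2}{1+u_i}\Big(\frac1{1+\lambda}-\theta\Big)\ge0 .$$
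Consequently
$$\sum_ip_i\Big(1-\frac{D_i}s\Big)=\sum_I\frac{p_iu_i}{1+u_i}\ge\theta\sum_Iu_i\ge0,$$
that is, $\sum_ip_iD_i\le s$.

Take $\mathbf w=\sum_jp_j\mathbf v_j$. By convexity,
$$\Delta(\mathbf v_i,\mathbf w)\le\sum_{j\ne i}p_j(\lambda D_i+D_j)\le\lambda D_i+s-(1+\lambda)p_iD_i .$$
The definition of $p_i$ gives $(1+\lambda)p_iD_i\ge(1+\lambda)\theta D_i+s-D_i$. Substituting this completes the proof. ∎

*Proof of Theorem 3.1.* We work on the event of Lemma A.1 and condition on the training sample. Define $A$ and $B$ like $\hat A$ and $\hat B$, with $P$ in place of $P_d$. Put
$$D_0=(1-\tau)A+\tau B,\qquad D_1=\max(A,B),\qquad\tilde L(\mathbf w)=P\rho(\mu-\tilde\mu_{\mathbf w}).$$
The conditional mean of $-\psi(y-g)$ is $F(g-\mu|\mathbf x)-\tau$. The upper density bound gives $A(\mathbf w)\le\kappa aP(\tilde\mu_{\mathbf w}-\mu)_+$ and $B(\mathbf w)\le\kappa aP(\mu-\tilde\mu_{\mathbf w})_+$. Hence
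$$D_0\le\kappa a\tilde L. \tag{A.3}$$
With $H=\{\tilde\mu_{\mathbf v}>\tilde\mu_{\mathbf w}\}$, the lower density bound gives
$$aP(\tilde\mu_{\mathbf v}-\tilde\mu_{\mathbf w})_+\le P[\{\psi(y-\tilde\mu_{\mathbf w})-\psi(y-\tilde\mu_{\mathbf v})\}\mathbf 1_H]\le A(\mathbf v)+B(\mathbf w).$$
Multiply this by $\tau$, and add $1-\tau$ times the same inequality with $\mathbf v$ and $\mathbf w$ interchanged. With $\lambda_0=(1-\tau_*)/\tau_*$ and $\lambda_1=1$, we obtain
$$aP\rho(\tilde\mu_{\mathbf v}-\tilde\mu_{\mathbf w})\le\lambda_lD_l(\mathbf v)+D_l(\mathbf w),\qquad l=0,1. \tag{A.4}$$

The sets $H$ and $H\cap\{y\le\tilde\mu_{\mathbf w}\}$ form a class of VC dimension $O(M)$. By (F2) and (F4), replacing $P$ with $P_d$ changes $A$, $B$ and the left side of (A.4) by $O_P(\sqrt{M/d})=o_P(t_n)$, uniformly. Thus w.p.a.1, $\hat D_l\le D_l+2t_n$ and
$$aP_d\rho(\tilde\mu_{\mathbf v}-\tilde\mu_{\mathbf w})\le\lambda_l\hat D_l(\mathbf v)+\hat D_l(\mathbf w)\quad\text{for all }\mathbf v,\mathbf w.$$

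For $\lambda=\lambda_l$, the constant in Lemma A.3 equals $(\Lambda_l-1)/\kappa$. The minimum in (2.3) is therefore at most $(\Lambda_l-1)/(\kappa a)$. By subadditivity of $\rho$, uniformly in $\mathbf v$,
$$\tilde L(\hat{\mathbf w}^{(l)})\le\tilde L(\mathbf v)+P\rho(\tilde\mu_{\mathbf v}-\tilde\mu_{\hat{\mathbf w}^{(l)}})\le\tilde L(\mathbf v)+\frac{\Lambda_l-1}{\kappa a}D_l(\mathbf v)+O_P(t_n). \tag{A.5}$$

For $l=0$, insert (A.3). For $l=1$, closure of $\mathcal H$ under complements gives $B(\mathbf v)-A(\mathbf v)=P\psi(y-\tilde\mu_{\mathbf v})$. Hence $D_1(\mathbf v)\le D_0(\mathbf v)+|P\psi(y-\tilde\mu_{\mathbf v})|$. Under B.3, we have $|F(t|\mathbf x)-\tau-f(0|\mathbf x)t|\le\ell t^2/2$ for $|t|\le2R$. By Lemma A.1(i), (iv) and $b_n=o(r_n)$,
$$|P\psi(y-\tilde\mu_{\mathbf v})|\le\max_m|P\psi(y-\tilde\mu_m)|+\ell\max_m\|\tilde\mu_m-\mu\|^2=o_P(\xi_L).$$

Finally, $t_n=O(r_n)$, and $\sup_{\mathcal W}|\tilde L-L|=O_P(r_n)$ by Lemma A.1(ii). In both cases (A.5) gives $L(\hat{\mathbf w}^{(l)})\le\{\Lambda_l+o_P(1)\}\xi_L$. Lemma A.2 completes the proof. ∎

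## B Proof of Theorem 3.2

We first construct quantile functions that call for incompatible weights. We then make them statistically indistinguishable, and finally place infinitely many copies of the construction in one DGP.

Let $z$ take finitely many values, and let $u$ be uniform on $[0,1)$ and independent of $z$. For $\pi\in(0,1)$, define
$$(\phi(u),\zeta(u))=\begin{cases}(1,\ 1),&u\ge\pi,\\ \big(\kappa,\ -(1-\pi)/(\kappa\pi)\big),&u<\pi.\end{cases}$$
Note that $\mathrm E[\phi\zeta]=0$.

A *template* consists of $\pi$, linearly independent functions $X_1,\ldots,X_M$ of $z$, and functions $\nu,h_1,\ldots,h_J$ of $z$, with $J\le M$. Let $g_m$ be the least squares projection of $\nu$ on $X_1,\ldots,X_m$. Put
$$\mu^j=\nu+(h_j-\nu)\zeta,\qquad\mathcal L_j(\mathbf w)=\mathrm E\rho(\mu^j-g_{\mathbf w}).$$

**Lemma B.1.** *If $c<\Lambda_l(\kappa)$, there is a template with $\pi$ a dyadic rational, with $\min_{\mathcal W}\mathcal L_j>0$ for all $j$, and with*
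$$c':=\min_{\mathbf w\in\mathcal W}\ \max_{j\le J}\ \frac{\mathcal L_j(\mathbf w)}{\min_{\mathcal W}\mathcal L_j}>c. \tag{B.1}$$
*If $l=1$, then $\nu$ and all $X_m$ can be taken to have mean zero.*

*Proof.* As $\pi\to0$, uniformly in $\mathbf w$,
$$\mathcal L_j(\mathbf w)\to\mathrm E\rho(h_j-g_{\mathbf w})+\kappa^{-1}\mathrm E\rho(\nu-h_j). \tag{B.2}$$
It suffices to verify the claims for these limits. Choose $\varsigma\in\{-1,1\}$ with $\rho(\varsigma)=\tau_*$.

*Template I.* Let $X_2=1$, let the other $X_m$ be independent symmetric signs, and let $\nu=\varsigma$. Then $g_{\mathbf w}=(1-w_1)\varsigma$. Take $h_1=0$ and $h_2=(1-\eta)\varsigma$ for small $\eta>0$. The two limits in (B.2) are
$$(1-w_1)(1-\tau_*)+\tau_*/\kappa\qquad\text{and}\qquad\rho((w_1-\eta)\varsigma)+\eta\tau_*/\kappa .$$
If $w_1\le\sqrt\eta$, the first is at least $1+\kappa(1-\sqrt\eta)(1-\tau_*)/\tau_*$ times its minimum. Otherwise the second is at least $1+\kappa(\eta^{-1/2}-1)$ times its minimum. This handles every $c<1+\kappa(1-\tau_*)/\tau_*$.

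*Template II.* Give $z$ the values $1,\ldots,M$ with probability $(1-\alpha)/M$ each, and $M+1$ further values with probability $\alpha/(M+1)$ each. On the first $M$ values, set $v_0=0$ and $v_j=-\varsigma\mathbf 1\{z=j\}$.

The matrix with entries $M+1-\max(i,j)$, for $0\le i,j\le M$, is positive definite. Fix a multiple $\Gamma$ of it that exceeds the identity matrix. On the further values of $z$, let $(v_0,\ldots,v_M)$ run through the rows of
$$\sqrt{(M+1)/\alpha}\,\big\{\Gamma-\tfrac{1-\alpha}M\operatorname{diag}(0,1,\ldots,1)\big\}^{1/2}.$$
Then $\mathrm Ev_iv_j=\Gamma_{ij}$. It follows that the functions $X_m=v_m-v_{m-1}$ are nonzero and orthogonal, and that $v_m$ is orthogonal to $X_1,\ldots,X_m$. With $\nu=-v_0$, we get $g_m=X_1+\cdots+X_m=\nu+v_m$.

Take $h_j=g_j$ for $j\le M$. The further values of $z$ contribute $O(\sqrt\alpha)$ to (B.2). As $\alpha\to0$, that expression therefore tends uniformly to
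$$(1-w_j)/M+\tau_*/(\kappa M).$$
Some $w_j$ is at most $1/M$, so this handles every $c<1+\kappa(1-1/M)/\tau_*$. The larger of the bounds from the two templates is $\Lambda_0$.

For $l=1$, multiply $\nu$, the $X_m$ and the $h_j$ of Template II by one independent symmetric sign, included in $z$. This centers them and replaces $\rho$ with $|\cdot|/2$. The limit becomes $(1-w_j)/M+1/(2\kappa M)$, which gives $\Lambda_1$. ∎

By (B.1), the sets $\mathcal W_j=\{\mathbf w:\mathcal L_j(\mathbf w)\ge c'\min\mathcal L_j\}$ cover $\mathcal W$.

Next, let $Q_1,\ldots,Q_J$ be conditional distributions of $y$ given $(z,u)$ that induce the same distribution of $(z,y)$. Let $U$ be uniform on $[0,1)$ and independent of $z$. For $\omega=(\omega_0,\ldots,\omega_{N-1})\in[0,1)^N$, set
$$u=(NU+\omega_{\lfloor NU\rfloor})\bmod1 .$$
Draw $y$ from $Q_j(\cdot|z,u)$, and let $Q_{j,\omega}$ be the distribution of $(z,U,y)$. For every $\omega$, the variable $u$ is uniform and independent of $z$. Thus the distribution of $(z,u,y)$ does not depend on $\omega$.

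**Lemma B.2.** *Let the events $E_1,\ldots,E_J$ cover the space of samples of size $n$ from $(z,U,y)$. If the coordinates of $\omega$ are independent and uniform on $[0,1)$, then*
$$J^{-1}\sum_j\mathrm E_\omega Q_{j,\omega}^n(E_j)\ge(1-n^2/N)/J.$$
*If the $Q_j$ depend on $u$ only through $\lfloor2^bu\rfloor$, the coordinates of $\omega$ may instead be uniform on the multiples of $2^{-b}$.*

*Proof.* With probability at least $1-n^2/N$, the integers $\lfloor NU_i\rfloor$ are distinct. Given the $z_i$ and such $U_i$, averaging over $\omega$ makes the $u_i$ independent and uniform. In the discrete case the same is true of the $\lfloor2^bu_i\rfloor$. On this event, the averaged distribution of the sample therefore does not depend on $j$. Now sum over the cover. ∎

*Proof of Theorem 3.2.* Take the template of Lemma B.1, with $2^b\pi$ an integer.

*Step 1: Conditional distributions.* Let $\Psi$ be a smooth distribution function with compact support, equal to $\tau$ on $[-1,1]$, with $\Psi'>0$ for $2\le|y|\le3$. Let $\chi\ge0$ be smooth, equal to one on $[-2,2]$ and zero outside $[-3,3]$. Fix $\delta>0$ so small that all $|\delta\mu^j|$ and $|\delta g_m|$ are at most $1/8$. Define $Q_j$ by the distribution function
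$$\Psi(y)+a\,\phi(u)\{y-\delta\mu^j(z,u)\}\chi(y). \tag{B.3}$$
For small $a>0$ its derivative is nonnegative, because $\Psi'$ is bounded away from zero where $\chi'\ne0$.

The $\tau$-quantile of (B.3) is $\delta\mu^j$, and its density on $[-1,1]$ is $a\phi(u)\in\{a,\kappa a\}$. Hence B.1(i) holds with $R=1/4$, and we may take $\ell=0$. Since $\mathrm E[\phi\zeta]=0$, the average of (B.3) over $u$ is
$$\Psi(y)+a(\mathrm E\phi)\{y-\delta\nu(z)\}\chi(y), \tag{B.4}$$
which does not depend on $j$.

*Step 2: Strata and models.* Let $T\in\{0,1,\ldots\}$ be independent of $(z,U)$, with $\Pr(T=s)=p_s=4^{-s^2}$ for $s\ge1$. On stratum $T=s\ge1$, use $Q_{j_s,\omega_s}$ with $N_s=2^{n_s}$ cells and shifts that are multiples of $2^{-b}$. The integers $n_s$ are chosen below. On stratum $0$, use (B.3) with $\phi=1$ and $\mu^j=0$. The unknown parameter is $\vartheta=(j_s,\omega_s)_{s\ge1}$.

The vector $\mathbf x$ lists the following uniformly bounded variables:

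- the constant;
- the variables $X_m\mathbf 1\{T=s\}$;
- all products of $\mathbf 1\{T=s\}$, an indicator of a value of $z$, and a Haar function of $U$ (including the constant one) scaled to have supremum norm one;
- an infinite sequence of independent symmetric signs, each multiplied by $\mathbf 1\{T=0\}$.

On each stratum $\mu$ is a dyadic step function of $U$ for every $z$, so (2.1) holds.

For $n_s\le n<n_{s+1}$, model $m$ contains:

- $X_1\mathbf 1\{T=s\},\ldots,X_m\mathbf 1\{T=s\}$;
- for each $1\le t<s$, the products that span the functions of $(z,\lfloor2^bN_tU\rfloor)$ on stratum $t$;
- the first $K_s$ signs;
- the constant, if $l=1$.

The list for $n<n_1$ is immaterial.

The pseudo-true function $\mu_m^*$ equals $\mu$ on strata below $s$, equals $\delta g_m$ on stratum $s$, and vanishes on later strata. Indeed, by (B.4) this function satisfies the first order condition for every regressor. For the constant we use $\mathrm E\nu=\mathrm Eg_m=0$. The minimizer is unique because the density is positive near this function. Thus B.1 holds, and so does B.3 when $l=1$.

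*Step 3: Rates.* We choose $K_s$ and then $n_s$ recursively, independently of $\vartheta$. The Gram matrices at stage $s$ are nonsingular. The signs have equal norms and are orthogonal to each other and to all other regressors. So the extreme eigenvalues do not depend on $K_s\ge1$. The matrices $A_{(m)}$ and $B_{(m)}$ of LS lie between fixed positive multiples of the Gram matrices.

For large $K_s$, the squares of an orthonormal basis of $\mathcal G$ sum to at most $3k$, which gives B.2(i). Conditions A.2(iv) and A.3(ii) of LS also hold for large $K_s$, since for fixed $M$ they only require the dimensions to be large relative to the eigenvalue bounds.

Now take $n_s>n_{s-1}$ so large that, for all $n\ge n_s$, the following are below $1/s$ for the stage-$s$ models: the ratios in B.2(ii), the ratios in A.3(i) of LS, and
$$(r_n+\sqrt{kb_n})/p_s .$$
The remaining conditions of LS hold because $\mu$ and the regressors are bounded and the densities are bounded and continuous.

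Since $\sum_{t>s}p_t=o(p_s)$, Lemma A.1(i) gives $L(\mathbf w)=\delta p_s\{\mathcal L_{j_s}(\mathbf w)+o_P(1)\}$ uniformly in $\mathbf w$, for every $\vartheta$. In particular $r_n=o_P(\xi_L)$, which completes part (i). By Lemma A.2,
$$\sup_{\mathbf w\in\mathcal W}\big|L_n(\mathbf w)/(\delta p_s)-\mathcal L_{j_s}(\mathbf w)\big|=o_P(1). \tag{B.5}$$

*Step 4: Choice of the parameter.* Give the coordinates of $\vartheta$ independent uniform distributions. Let $q_s(\vartheta)$ be the probability that $\hat{\mathbf w}\in\mathcal W_{j_s}$ at sample size $n_s$. Condition on the stratum labels, and on the parameters and observations of all other strata. Lemma B.2 then gives
$$\mathrm E_\vartheta\, q_s(\vartheta)\ge(1-n_s^2/N_s)/J.$$
By the reverse Fatou lemma, $\mathrm E_\vartheta\limsup_sq_s(\vartheta)\ge1/M$. So some fixed $\vartheta$ has $\limsup_sq_s(\vartheta)\ge1/M$. Since $c'>c$, part (ii) follows from (B.5). ∎

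**Remark.** Let $l=0$ and $M\le1/\tau_*$, and use Template I. For an arbitrary estimator $\check\mu$, apply Step 4 to the event $E_1=\{P_n|\check\mu-\hat\mu_2|\le\sqrt\eta\,\delta p_s\}$ and its complement $E_2$.

If $j_s=1$ and $E_1$ occurs, the loss of $\check\mu$ is within $\sqrt\eta\,\delta p_s$ of that of model 2. Its ratio to the oracle is then close to $\Lambda_0$ for small $\eta$ and $\pi$. If $j_s=2$, model 2 has loss $O(\eta)\delta p_s$, while on $E_2$ the loss of $\check\mu$ is at least $\{\tau_*\sqrt\eta-O(\eta)\}\delta p_s$. So for small $\eta$ and $\pi$, the conclusion of the theorem holds for $\check\mu$ as well.

## C Proof of Theorem 3.3

Take the template of Lemma B.1 with $\kappa=1$. Given $z$, the variable $\mu^j-\nu$ has mean zero and takes at most two values. Let $W$ be a Brownian motion independent of $z$, and let $T_j$ be the first time it hits one of these values. As in Skorokhod's embedding, $\nu+W_{T_j}$ has the same conditional distribution as $\mu^j$.

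Replace $T_j$ with $\min(T_j,\bar T)$, and redefine $\mu^j=\nu+W_{T_j}$. By bounded convergence, the minima of the $\mathcal L_j$ remain positive and (B.1) remains true for a large constant $\bar T$. Realize $W$ as a measurable function of the uniform variable $u$.

Let $\Phi$ be the standard normal distribution function, let $q=\Phi^{-1}(\tau)$, and write $\delta=\delta_n$. For $\delta^2\bar T<1$, define $Q_j$ by
$$y=\delta\nu(z)-q+\delta W_{T_j}+\sqrt{1-\delta^2T_j}\;\epsilon,$$
where $\epsilon\sim N(0,1)$ is independent of $(z,u)$. By the strong Markov property, given $z$, the sum of the last two terms is distributed as $\delta W_{1/\delta^2}$. Hence
$$y\mid z\sim N(\delta\nu(z)-q,\,1)\qquad\text{for every }j.$$
Given $(z,u)$, the scale is $1+O(\delta^2)$ and the $\tau$-quantile is $\delta\mu^j+O(\delta^2)$, uniformly.

Model $m$ uses $X_1,\ldots,X_m$, together with the constant if $l=1$. Its population first order conditions are
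$$\mathrm E[\{\Phi(q+g-\delta\nu)-\tau\}X]=0\quad\text{for each of its regressors }X.$$
The implicit function theorem at $(g,\delta)=(0,0)$ gives $\mu_m^*=\delta g_m+O(\delta^2)$.

Let $\mathcal P_n$ consist of all $Q_{j,\omega}$ with $N=2^n$. Let $\mathbf x$ list the constant, the $X_m$, and the products of indicators of $z$ with Haar functions of $U$, ordered by level. Every bounded function of $(z,U)$ is almost surely the sum of its expansion in these products. So each DGP in $\mathcal P_n$ has the form (2.2).

For any $\kappa>1$, B.1 holds with small $R$ and large $n$. B.2 holds because the models are fixed. Along any sequence $(j_n,\omega_n)$, Lemmas A.1–A.2 and $\sqrt{\log n/n}=o(\delta_n)$ give
$$\sup_{\mathbf w\in\mathcal W}|L_n(\mathbf w)/\delta_n-\mathcal L_{j_n}(\mathbf w)|=o_P(1),$$
and likewise for $L$. In particular $\xi_L$ has order $\delta_n$, so B.3 holds when $l=1$.

By Lemma B.2, for any rule we can choose $(j_n,\omega_n)$ so that $\Pr(\hat{\mathbf w}\in\mathcal W_{j_n})\ge1/M-o(1)$. This proves (3.1). ∎

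## D Proof of Theorem 3.4

(i) Let $\mathcal K$ be the convex hull of finitely many functions that are uniformly within $2R$ of $\mu$. Let $g^\circ$ minimize $\mathcal E(g)=P[\rho(y-g)-\rho(\varepsilon)]$ over $\mathcal K$. By B.1(i), all $g\in\mathcal K$ satisfy
$$\tfrac a2\|g-\mu\|^2\le\mathcal E(g)\le\tfrac{\kappa a}2\|g-\mu\|^2,\qquad\mathcal E(g)-\mathcal E(g^\circ)\ge\tfrac a2\|g-g^\circ\|^2. \tag{D.1}$$
Put $e=g^\circ-\mu$, and write $F(e|\mathbf x)-\tau=\bar fe$ with $a\le\bar f\le\kappa a$. The first order condition at $g^\circ$ gives
$$P[\bar fe^2]\le P[\bar fe(g-\mu)]\le\|\bar fe\|\,\|g-\mu\|\qquad\text{for all }g\in\mathcal K.$$
As in the usual proof of Kantorovich's inequality, $(\bar f-a)(\kappa a-\bar f)\ge0$ implies
$$(1+\kappa)aP[\bar fe^2]\ge\|\bar fe\|^2+\kappa a^2\|e\|^2\ge2\sqrt\kappa\,a\|\bar fe\|\,\|e\| .$$
Combining the two displays yields
$$\|g^\circ-\mu\|^2\le\Lambda_S(\kappa)\min_{g\in\mathcal K}\|g-\mu\|^2. \tag{D.2}$$

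Next apply (F4) to $\varphi(t,\varepsilon)=\rho(\varepsilon-t)-\rho(\varepsilon)$ and sum over dyadic shells. This gives
$$\mathrm E\sup_{e\in\mathcal F,\ \|e\|\ge s}\frac{|(P_N-P)\varphi(e,\varepsilon)|}{\|e\|^2}\le\frac{16}s\sqrt{\frac qN}. \tag{D.3}$$

For $\hat{\mathbf w}^H$, condition on the training sample. Take $\mathcal K=\{\tilde\mu_{\mathbf w}\}$, $N=d$, and $\mathcal F$ the span of the $\tilde\mu_m-\mu$. Then $q/N=O(r_n^2)$. By Lemma A.1(ii), the distance from $\mu$ to $\mathcal K$ is $\sqrt{\xi_S}\{1+o_P(1)\}$.

For $\hat{\mathbf w}^J$, take $\mathcal K=\{\hat\mu_{\mathbf w}\}$, $N=n$, and $\mathcal F$ the span of $\mathcal G$ and $\mu$. By Lemma A.1(iii), the jackknife criterion differs from $P_n\rho(y-\hat\mu_{\mathbf w})$ by $O_P(kb_n)=o_P(\xi_S)$, uniformly.

In both cases there is a nonrandom $s_n$ with $q/N=o(s_n^2)$ and $s_n^2=o_P(\xi_S)$. By (D.1) and (D.3), the criterion equals a term free of $g$ plus $\mathcal E(g)\{1+o_P(1)\}$, uniformly on $\mathcal K$. By (D.1) again, its minimizer $\hat g$ satisfies $\|\hat g-g^\circ\|=o_P(\|g^\circ-\mu\|)$. Now use (D.2), Lemma A.1(ii) in the hold-out case, and Lemma A.2.

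(ii) Redefine $\mathcal L_j(\mathbf w)=\mathrm E(\mu^j-g_{\mathbf w})^2$. Use the regressors and the function $\nu$ of Template I, with $\pi=1/(1+\kappa)$. Then $\zeta=\pm1$ has mean $\gamma=(\kappa-1)/(\kappa+1)$. Take $h_j=\nu(1-\eta_j/\gamma)$, with $\eta_1=1$ and $\eta_2=\eta$. This gives
$$\mathcal L_j(\mathbf w)=(w_1-\eta_j)^2+\eta_j^2(\gamma^{-2}-1).$$
As $\eta\to0$, the first ratio in (B.1) tends to $1/(1-\gamma^2)=\Lambda_S$, uniformly for $w_1\le\sqrt\eta$. The second diverges uniformly for $w_1>\sqrt\eta$. So (B.1) holds for small $\eta$, and it persists under small changes of $\pi$ and $\kappa$.

Make $\pi$ dyadic, and symmetrize as in Lemma B.1. Symmetrization leaves the squared losses unchanged. The proof of Theorem 3.2 with intercepts now applies, with $S_n/(\delta^2p_s)$ in (B.5).

(iii) Use the unsymmetrized template of part (ii). Replace $\kappa$ with a slightly smaller $\kappa'>1$, and take $\pi$ slightly below $1/(1+\kappa')$. Then $\theta=\kappa'\pi/(1-\pi)<1$ and $\zeta\in\{1,-1/\theta\}$. Let $\delta=\delta_n$ be as in Theorem 3.3, and set
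$$y=\delta\mu^j+\epsilon/\phi(u).$$
We choose the distribution of $\epsilon$ so that the distribution of $y$ does not depend on $j$.

Let $F_0$ have the density
$$f_0(t)=\tfrac12\min\{1,\ e^{1+t/\tau},\ e^{1-t/(1-\tau)}\}.$$
This density is unimodal and constant near zero, $\log f_0$ is Lipschitz, and $F_0(0)=\tau$. Put $b=\delta(h_j-\nu)$, which is a constant, and $V(t)=\kappa'(t+b+b/\theta)$. Define
$$H(t)=F_0(t+b)-F_0(t)+\frac\theta{\kappa'}\big\{F_0(\kappa'(t+b))-F_0(V(t))\big\},$$
$$G=\sum_{i\ge0}\Big(-\frac\theta{\kappa'}\Big)^iH\circ V^i,$$
where $V^i$ is the $i$th iterate of $V$.

For small $\delta$, the function $H$ vanishes on a fixed neighborhood of zero and at $\pm\infty$, and $|H'|\le C\delta f_0$. The map $V$ expands about a fixed point $t_0=O(\delta)$, which is a mode of $f_0$. Hence $f_0\circ V^i\le f_0$. It follows that $G$ is continuously differentiable, with
$$|G'|\le C\delta f_0/(1-\theta),\qquad G(t_0)=G(\pm\infty)=0 .$$
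So $F_0+G$ is a distribution function with density $\{1+O(\delta)\}f_0$ and $\tau$-quantile $O(\delta^2)$. Let $\epsilon$ have this distribution, independently of $(z,u)$.

The probability that $y-\delta\nu\le t+b$ is $(1-\pi)(F_0+G)(t)+\pi(F_0+G)(V(t))$. Since $G+(\theta/\kappa')G\circ V=H$, this equals
$$(1-\pi)F_0(t+b)+\pi F_0(\kappa'(t+b)).$$
Thus $y$ is independent of $z$, and its distribution does not depend on $j$. Its distribution function is linear near $\delta\nu$ and equals $\tau$ there, so $\mu_m^*=\delta g_m$.

The conditional quantile is $\delta\mu^j+O(\delta^2)$, the scale ratio is $\kappa'$, and B.1 holds with the original $\kappa$ for large $n$. Form the families $\mathcal P_n$ and conclude as in Appendix C, with $S_n/\delta_n^2$ in place of $L_n/\delta_n$. ∎
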